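\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Sim}{\mathrm{Sim}}
\newcommand{\CS}{\mathrm{CS}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Equivalence of\\ Replicability, Privacy, and Adaptive Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bun, Gaboardi, Hopkins, Impagliazzo, Lei, Pitassi, Sivakumar, and Sorrell~\cite{BGH23} proved that replicability, approximate differential privacy, perfect generalization, and bounded max-information are equivalent for statistical tasks with finitely many outcomes, up to a near-quadratic change in sample complexity. We give a short, self-contained proof of their theorem. It covers every conversion in the equivalence, with the same efficiency guarantees and with equal or better parameters.

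The two difficult conversions, from privacy to max-information and from replicability to perfect generalization, both follow from one inequality. We prove it by a hybrid argument that averages a test over one record at a time, in an $L^r$ norm with $r$ close to $1$. The proof needs only Hoeffding's lemma and the inequalities of H\"older, Jensen, and Markov.
\end{abstract}

\section{Introduction}

An analysis of random data is more convincing if new data would have led to the same answer. Impagliazzo, Lei, Pitassi, and Sorrell~\cite{ILPS22} turned this into a requirement on algorithms. Throughout, $A:\X^n\to\Y$ is a randomized algorithm, $D$ is a distribution on $\X$, and $S,S'\sim D^n$ are independent.

\begin{definition}
$A$ is \emph{$\rho$-replicable} if $\Pr[A(S;r)\neq A(S';r)]\le\rho$ for every $D$, where the two runs share the random coins $r$.
\end{definition}

Older notions of stability compare distributions instead of outputs. Write $P\approx_{\eps,\delta}Q$ if $P(O)\le e^\eps Q(O)+\delta$ and $Q(O)\le e^\eps P(O)+\delta$ for all events $O$.

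\paragraph{Differential privacy.} Privacy limits the influence of any one record, on every dataset.

\begin{definition}[\cite{DMNS06,DKM06}]
$A$ is \emph{$(\eps,\delta)$-differentially private} (DP) if $A(S_1)\approx_{\eps,\delta}A(S_2)$ whenever the fixed datasets $S_1,S_2$ differ in at most one record.
\end{definition}

\paragraph{Adaptive generalization.} The next two notions limit what the output reveals about a random sample as a whole.

\begin{definition}[\cite{CLN16,BGH23}]
$A$ is \emph{$(\gamma,\eps,\delta)$-perfectly generalizing} if for each $D$ there is a distribution $\Sim_D$ such that $A(S)\approx_{\eps,\delta}\Sim_D$ with probability at least $1-\gamma$ over $S$. The \emph{one-way} version asks only for the inequalities $\Pr_A[A(S)\in O]\le e^\eps\,\Sim_D(O)+\delta$.
\end{definition}

\begin{definition}[\cite{DFH15}]
$A$ has \emph{$(\eps,\delta)$-max-information} (over product distributions) if, for all $D$ and all events $O\subseteq\Y\times\X^n$,
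\[\Pr[(A(S),S)\in O]\le e^\eps\Pr[(A(S),S')\in O]+\delta.\]
\end{definition}

The main theorem of Bun et al.~\cite{BGH23} says that these four notions can be converted into one another. Its proof has two long parts. One is imported: the max-information theorem of Rogers, Roth, Smith, and Thakkar~\cite{RRST16}. The other is a six-step analysis of a reduction from replicability to perfect generalization. This paper replaces both by a single hybrid argument.

\subsection{Main Results}

We prove the equivalence in the following form. Statistical tasks are defined in Section~\ref{sec:prelim}.

\begin{theorem}[The equivalence of~\cite{BGH23}]\label{thm:main}
Let $A:\X^n\to\Y$ solve a statistical task with failure probability $\beta$. Let $\eps>0$ and $\gamma,\delta\in(0,1)$.
\begin{enumerate}
\item If $A$ is $0.1$-replicable, then the task has an $(\eps,\delta)$-DP algorithm with failure probability $6\beta+\gamma$ that uses $n\,\lceil 3\ln(1/\gamma)\rceil\,\lceil 6+6\ln(1/\delta)/\eps\rceil$ samples.
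\item If $A$ is $(\eps_0,\delta_0)$-DP with $0<\eps_0\le1$ and $\delta_0\le\delta/(4n)$, then the task has an algorithm with $(\eps,\delta)$-max-information and failure probability $\beta$ that uses at most $n+16\eps_0^2n^2(\eps+\ln(2/\delta))/\eps^2$ samples.
\item If $A$ has $(\eps,\delta)$-max-information, then $A$ is $(\sqrt\delta,\eps,\sqrt\delta)$-one-way perfectly generalizing.
\item If $A$ is $(\gamma,\eps,\delta)$-one-way perfectly generalizing and $\Y$ is finite, then some $4(\gamma+\eps+\delta)$-replicable algorithm has the same output distribution as $A$ on every input.
\item If $A$ is $0.1$-replicable, $\eps\le1$, and $\delta\le1/2$, then the task has a $(\delta,\eps,\delta)$-perfectly generalizing algorithm with failure probability $6\beta+\delta$ that uses $O(n\log^5(1/\delta)/\eps^2)$ samples.
\end{enumerate}
All conversions are explicit. Those in Parts 1, 2, and 5 preserve computational efficiency.
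\end{theorem}

Parts 1--4 form the cycle
\[
\text{replicable}\ \xrightarrow{\ 1\ }\ \text{private}\ \xrightarrow{\ 2\ }\ \text{max-information}\ \xrightarrow{\ 3\ }\ \text{one-way generalizing}\ \xrightarrow{\ 4\ }\ \text{replicable},
\]
in which only the second arrow squares $n$. Part 5 adds two-way perfect generalization. The proof also gives a direct bound from privacy to replicability with no logarithmic factors.

\begin{corollary}\label{cor:dp-rep}
Let $A:\X^n\to\Y$ be $(\eps,\delta)$-DP, with $\eps>0$ and $\Y$ finite. Then some $8(\eps\sqrt n+n\delta)$-replicable algorithm has the same output distribution as $A$ on every input.
\end{corollary}

Table~\ref{tab:compare} matches these statements to the original ones.\footnote{Corollary 3.13 of~\cite{BGH23} prints a square root over the logarithm in its sample size. This appears to be a misprint, since the bound on the subsampled privacy parameter in its proof requires the logarithm itself. We compare with the bound proved there.}

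\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lp{6.6cm}p{6.3cm}@{}}
\toprule
In \cite{BGH23} & Original guarantee & Here\\
\midrule
Thm.~3.1 & Overhead $O(\eps^{-1}\log\frac1\delta\log\frac1\beta+\log^2\frac1\beta)$; failure $O(\beta\log\frac1\beta)$ & Part 1 with $\gamma=\beta$: $\log\frac1\beta$ replaces $\log^2\frac1\beta$; failure $7\beta$\\[3pt]
Cor.~3.13 & Needs $\delta_0=O(\delta^2/n^4)$ for fixed $\eps_0,\eps$ & Part 2: same order of samples; $\delta_0\le\delta/(4n)$\\[3pt]
Lem.~3.14 & Doubles $\eps$; other parameters exceed $\sqrt\delta$ & Part 3: $(\sqrt\delta,\eps,\sqrt\delta)$\\[3pt]
Thm.~3.17 & $4(\gamma+2\eps+\delta)$-replicable & Part 4: $4(\gamma+\eps+\delta)$-replicable\\[3pt]
Cor.~3.18 & $O(\rho)$-replicable if $\eps=\rho/\sqrt{8n\log(1/\rho)}$ and $\delta\le\eps\rho^6/n^2$ & Corollary~\ref{cor:dp-rep}: $\eps=\rho/\sqrt n$ and $\delta=\rho/n$ suffice\\[3pt]
Thm.~3.19 & Overhead $\eps^{-2}\log\frac1\eps\operatorname{polylog}\frac1\delta$; failure $O(\delta)+\sqrt\beta\log\frac1\delta$ & Part 5: overhead $O(\eps^{-2}\log^5\frac1\delta)$; failure $6\beta+\delta$\\
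\bottomrule
\end{tabular}
\caption{The conversions that make up the equivalence.}\label{tab:compare}
\end{table}

\subsection{Overview of the Proofs}

\paragraph{Privacy implies max-information and perfect generalization.}
Fix an event $O$. Let $p$ be its probability under $(A(S),S)$ and $q$ its probability under $(A(S),S')$. A natural way to compare them is to start from the indicator of $O$ and average out its arguments $x_n,\dots,x_1$ in turn. Up to an additive $2\delta$, privacy says that the dependence of the output on $x_i$ acts like a reweighting of $x_i$ by a factor between $e^{-\eps}$ and $e^{\eps}$. With ordinary averages each step costs a factor $e^{O(\eps)}$, and we recover only group privacy.

We average in $L^{1/(1-s)}$ instead. A reweighted mean exceeds this slightly larger norm by a factor of at most $e^{\eps^2/s}$, which is second order in $\eps$. We pay for the larger norm only once, at the end, where $q$ becomes $q^{1-s}$. Averaging in $L^{1/(1+s)}$ gives the opposite bound, so
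\[e^{-n\eps^2/s}q^{1+s}-2n\delta\ \le\ p\ \le\ e^{n\eps^2/s}q^{1-s}+2n\delta.\]
Max-information, perfect generalization, and closeness in total variation all follow by choosing $s$. The functions in the hybrid stay in $[0,1]$, so the $\delta$ terms just add up and there are no bad events to track.

\paragraph{Replicability implies privacy.}
Run $A$ with common coins on several blocks of data, and release the majority answer if it passes a noisy threshold. Otherwise try again with new coins and new blocks. Each round releases an answer with constant probability and a wrong answer with probability at most $2\beta$. Both facts are instances of Markov's inequality.

\paragraph{Replicability is equivalent to perfect generalization.}
The algorithm just described is private even when a whole block counts as one record, and the number of blocks does not depend on $n$. The hybrid inequality, applied to blocks, therefore shows that the same algorithm is perfectly generalizing. For the converse we use correlated sampling, exactly as in~\cite{BGH23}.

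\subsection{Further Discussion of Related Work}

\paragraph{Earlier proofs.}
For $\delta=0$, the logarithm of each output probability is a Lipschitz function of the data, and McDiarmid's inequality gives max-information and perfect generalization bounds~\cite{DFH15,CLN16}. The difficulty is the case $\delta>0$, where this function can be unbounded. Rogers et al.~\cite{RRST16} expand the log-likelihood ratio by the chain rule, remove several families of bad outcomes, and apply martingale concentration to what is left.

The closest earlier work is that of Ghazi, Kamath, Kumar, Manurangsi, Meka, and Zhang~\cite[Theorem 13 and Lemma 14]{GKK23}. For finite output spaces, they showed that approximate privacy implies two-way perfect generalization, with parameters of the same order as in Corollary~\ref{cor:joint}(2) below. They develop a robust McDiarmid inequality, which modifies a function to make it multiplicatively Lipschitz before applying concentration. Our argument works on the test and leaves the output probabilities alone, so it needs neither a modification of this kind nor any conditioning on the output.

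More recently, Lampert, Cairney-Leeming, and Zakerinia~\cite{LCZ26} gave max-information bounds for approximate and R\'enyi privacy, and noted that an additive term $n\delta$ is necessary. We have not compared our argument with their proofs, and we claim no novelty for the numerical bound in Part 2. Mutual information offers another route to closeness in total variation, through Pinsker's inequality. For $\delta>0$, however, the bounds of Feldman, Lyu, and Talwar~\cite{FLT26} depend on the entropy of $D$ or on the size of $\Y$, so they do not directly give Theorem~\ref{thm:main}.

\paragraph{Sources of the ideas.}
Exchanging one record for an independent copy is the standard step from stability to generalization~\cite{BE02,BNS16}. Bounds like Lemma~\ref{lem:close}(2) appear in~\cite{FS17}. The use of Hoeffding's lemma to obtain $\eps^2$, and of H\"older's inequality to compare $p$ with a power of $q$, comes from concentrated and R\'enyi privacy~\cite{DR16,BS16,Mir17}. Applying a norm inequality one coordinate at a time is how hypercontractivity is tensorized~\cite{Bon70}. Our contribution is the combination of these steps into a hybrid that tolerates $\delta>0$, and the resulting proof of the whole equivalence.

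Running a replicable algorithm on blocks and aggregating privately is due to Ghazi, Kumar, and Manurangsi~\cite{GKM21}. Our aggregator is a propose-test-release step~\cite{DL09,ST13}. Hopkins and Moran~\cite{HM25} have also passed from privacy to perfect generalization with blocks as records. Correlated sampling was applied to replicability in~\cite{GKM21,BGH23,KKMV23}. Parts 3 and 4 follow~\cite{BGH23} with minor streamlining.

\section{Preliminaries}\label{sec:prelim}

A \emph{statistical task} assigns a set $G_D\subseteq\Y$ of good outputs to each distribution $D$ in some family. An algorithm solves it with \emph{failure probability} $\beta$ if $\Pr[A(S)\notin G_D]\le\beta$ for each such $D$. All spaces are standard Borel, and all sets and maps are measurable. The three lemmas in this section are standard, and we include their proofs.

\subsection{Distributional Closeness}

Total variation distance is $\dtv(P,Q)=\sup_O\,(P(O)-Q(O))$.

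\begin{lemma}\label{lem:close}
Let $P$ and $Q$ be distributions on the same space.
\begin{enumerate}
\item If $P(O)\le e^\eps Q(O)+\delta$ for all $O$, then $\dtv(P,Q)\le\eps+\delta$.
\item If $P\approx_{\eps,\delta}Q$ and $h$ takes values in $[-1,1]$, then $\E_P[h]\le\E_Q[wh]+2\delta$, where $w=e^{\eps\sign(h)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, $Q(O)\ge e^{-\eps}(P(O)-\delta)\ge P(O)-\eps-\delta$. For the second, split $h=h_+-h_-$ into its positive and negative parts. Integrating over level sets gives $\E_P[h_+]\le e^\eps\E_Q[h_+]+\delta$ and $\E_P[h_-]\ge e^{-\eps}\E_Q[h_-]-\delta$. Now subtract.
\end{proof}

For a random variable $f\ge0$ and any $r>0$, write $\|f\|_r=(\E f^r)^{1/r}$. H\"older's inequality says that $\|fg\|_r\le\|f\|_a\|g\|_b$ whenever $a,b>0$ and $1/r=1/a+1/b$. Hoeffding's lemma~\cite{Hoe63} says that if $|Z|\le\eps$, then $\E e^{\lambda Z}\le e^{\lambda\E Z+\lambda^2\eps^2/2}$ for all real $\lambda$.

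\subsection{Subsampling}

Let $A_k$ be the algorithm that splits $nk$ records into $n$ groups of size $k$, picks one record uniformly from each group, and runs $A$ on these. On i.i.d.\ data it has the same output distribution as $A$, and hence the same failure probability.

\begin{lemma}[cf.~\cite{KLN11}]\label{lem:sub}
If $A$ is $(\eps,\delta)$-DP with $\eps\le1$, then $A_k$ is $(2\eps/k,\delta/k)$-DP.
\end{lemma}

\begin{proof}
Say $S_1$ and $S_2$ differ only in the first record of one group. Fix an event and the picks in all other groups. Let $a_j$ and $b_j$ be the probabilities of the event on $S_1$ and $S_2$ when record $j$ of this group is picked, and let $\bar a,\bar b$ be their averages. Then $a_j=b_j$ for $j>1$, and $a_1\le e^\eps\min_jb_j+\delta$ by privacy. Hence
\[k(\bar a-\bar b)=a_1-b_1\le(e^\eps-1)\min_jb_j+\delta\le2\eps\bar b+\delta,\]
so $\bar a\le e^{2\eps/k}\bar b+\delta/k$. Average over the other picks.
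\end{proof}

\subsection{Correlated Sampling}

\begin{lemma}[\cite{Bro97,KT02,Hol09}]\label{lem:cs}
For finite $\Y$ there is a procedure $\CS$ with coins $r$ such that, for all distributions $P,Q$ on $\Y$, the output $\CS(P;r)$ has law $P$ and $\Pr_r[\CS(P;r)\ne\CS(Q;r)]\le2\dtv(P,Q)$.
\end{lemma}

\begin{proof}
Let $r$ be a sequence of independent uniform points $(y_j,u_j)\in\Y\times[0,1]$, and output the first $y_j$ with $u_j<P(y_j)$. This has law $P$. Let $d=\dtv(P,Q)$. The first point below the graph of $\max(P,Q)$ is also below the graph of $\min(P,Q)$ with probability $(1-d)/(1+d)\ge1-2d$. In that case the two outputs agree.
\end{proof}

\section{Equating the Four Notions of Stability}

\subsection{Replicability Implies Approximate DP}

Given $\eps,\delta,\gamma$, set $k=\lceil3\ln(1/\gamma)\rceil$ and $T=\lceil6+6\ln(1/\delta)/\eps\rceil$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
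\textbf{Algorithm 1.} Split the input into $kT$ blocks of $n$ records. In each of $k$ rounds, take $T$ unused blocks $B_1,\dots,B_T$ and do the following.
\begin{enumerate}
\item Draw fresh coins $r$ and compute $y_t=A(B_t;r)$ for $t=1,\dots,T$.
\item Let $c$ be the largest multiplicity in $y_1,\dots,y_T$. Draw $Z$ with density $\frac\eps2e^{-\eps|z|}$.
\item If $c>T/2$ and $c+Z\ge2T/3$, release the majority value. Otherwise release nothing.
\end{enumerate}
Return the first value released, or a fixed element of $\Y$ if there is none.
\end{minipage}}
\end{center}

The next proposition proves Part 1 of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:rep-dp}
Algorithm 1 is $(\eps,\delta)$-DP, even when each block counts as one record. If $A$ is $0.1$-replicable and has failure probability $\beta$, then Algorithm 1 has failure probability $6\beta+\gamma$.
\end{proposition}

\begin{proof}
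\emph{Privacy.} The output is a function of the results of $k$ independent rounds, and changing a block affects only one of them. It therefore suffices to consider that round, with its coins $r$ fixed. The two lists $y_1,\dots,y_T$ then differ in at most one entry.

Suppose the same value has a strict majority in both lists. Then the result is a fixed function of $c+Z$. Since $c$ changes by at most $1$, the density of $c+Z$ changes by a factor of at most $e^\eps$. In every other case, $c\le T/2+1$ for both lists. Each run then releases a value with probability at most $\Pr[Z\ge T/6-1]\le\delta$, so the two results are within total variation distance $\delta$.

\emph{Accuracy.} By replicability, the expected number of $t$ with $y_t\ne y_1$ is at most $T/10$. Markov's inequality gives $c\ge2T/3$ with probability at least $0.7$. Independently, $Z\ge0$ with probability $1/2$. So each round releases a value with probability at least $1/3$.

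A round can release a value outside $G_D$ only if more than half of the $y_t$ lie outside $G_D$. By Markov's inequality this has probability at most $2\beta$. Since the rounds are independent, the failure probability is at most
\[\sum_{j=1}^k(2/3)^{j-1}\cdot2\beta+(2/3)^k\le6\beta+\gamma.\qedhere\]
\end{proof}

\subsection{Approximate DP Implies Perfect Generalization}

\subsubsection{A Hybrid Inequality}

We first bound the effect of a mild reweighting on a mean.

\begin{lemma}\label{lem:weight}
Let $f\in[0,1]$ and $w\in[e^{-\eps},e^\eps]$ be jointly distributed random variables. For $0<s<1$ and $K=e^{\eps^2/s}$,
\[K^{-1}\|f\|_{1/(1+s)}\ \le\ \frac{\E[wf]}{\E[w]}\ \le\ K\,\|f\|_{1/(1-s)}.\]
\end{lemma}

\begin{proof}
Let $\mu=\E\ln w$. Jensen's inequality and Hoeffding's lemma for $\ln w$ give
\[e^\mu\le\E[w]\le\|w\|_{1/s}\le e^\mu\sqrt K\qquad\text{and}\qquad\|1/w\|_{1/s}\le e^{-\mu}\sqrt K.\]
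Thus $\|w\|_{1/s}\le K\,\E[w]$ and $\|1/w\|_{1/s}\le K/\E[w]$. Substitute these into the H\"older inequalities
\[\E[wf]\le\|w\|_{1/s}\,\|f\|_{1/(1-s)}\qquad\text{and}\qquad\|f\|_{1/(1+s)}\le\|1/w\|_{1/s}\,\E[wf].\qedhere\]
\end{proof}

For the rest of this section, given $A$, $D$, and an event $O\subseteq\Y\times\X^n$, write
\[p=\Pr[(A(S),S)\in O],\qquad q=\Pr[(A(S),S')\in O].\]

\begin{theorem}\label{thm:hybrid}
Let $A:\X^n\to\Y$ be $(\eps,\delta)$-DP, let $0<s<1$, and let $K=e^{\eps^2/s}$. For all $D$ and $O$,
\[K^{-n}q^{1+s}-2n\delta\ \le\ p\ \le\ K^nq^{1-s}+2n\delta.\]
\end{theorem}

\begin{proof}
Write $S=(x_1,\dots,x_n)$ and $Y=A(S)$. Let $q_y=\Pr[(y,S')\in O]$, so that $\E[q_Y]=q$.

\emph{One step.} Let $h(y,x_{\le i})$ take values in $[-1,1]$, and let $w=e^{\eps\sign(h)}$. We claim that
\begin{equation}\label{eq:step}
\text{if }\ \E_{x_i\sim D}[wh]\le0\ \text{ for all fixed }y,x_{<i},\qquad\text{then }\ \E[h(Y,x_{\le i})]\le2\delta.
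\end{equation}
To see this, let $\tilde Y$ be the output of $A$ after $x_i$ is replaced by an independent draw $x_i'\sim D$. For fixed $S$ and $x_i'$ we have $Y\approx_{\eps,\delta}\tilde Y$. Applying Lemma~\ref{lem:close}(2) and averaging gives
\[\E[h(Y,x_{\le i})]\le\E[(wh)(\tilde Y,x_{\le i})]+2\delta.\]
Since $x_i$ is independent of $(\tilde Y,x_{<i})$, the expectation on the right is at most $0$. This proves~\eqref{eq:step}.

\emph{The hybrids.} Define functions $f_i,g_i:\Y\times\X^i\to[0,1]$ by $f_n=g_n=\mathbf 1_O$ and
\[f_{i-1}=\min\bigl\{1,\ K\|f_i\|_{1/(1-s)}\bigr\},\qquad g_{i-1}=K^{-1}\|g_i\|_{1/(1+s)}.\]
Here the norms are over $x_i\sim D$, with $y$ and $x_{<i}$ fixed. A weighted mean of $f_i$ is at most $1$. So for any weights $w\in[e^{-\eps},e^\eps]$, Lemma~\ref{lem:weight} gives
\[\E_{x_i}[wf_i]\le f_{i-1}\,\E_{x_i}[w]\qquad\text{and}\qquad\E_{x_i}[wg_i]\ge g_{i-1}\,\E_{x_i}[w].\]
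Hence~\eqref{eq:step} applies to $h=f_i-f_{i-1}$ and to $h=g_{i-1}-g_i$. Summing over $i$,
\[\E[g_0(Y)]-2n\delta\ \le\ p\ \le\ \E[f_0(Y)]+2n\delta.\]
Taking the $L^r$ norm in each coordinate in turn gives the $L^r$ norm under $D^n$. Therefore $f_0(y)\le K^nq_y^{1-s}$ and $g_0(y)=K^{-n}q_y^{1+s}$. Finally, Jensen's inequality gives $\E[q_Y^{1-s}]\le q^{1-s}$ and $\E[q_Y^{1+s}]\ge q^{1+s}$.
\end{proof}

\subsubsection{From Privacy to Bounded Max-Information}

It remains to choose $s$.

\begin{corollary}\label{cor:joint}
Let $A:\X^n\to\Y$ be $(\eps_0,\delta_0)$-DP with $\eps_0>0$. The following hold for all $D$ and $O$.
\begin{enumerate}
\item $p\le q+2\eps_0\sqrt n+2n\delta_0$.
\item Let $\eps>0$, $\eta\in(0,1)$, and $\Lambda=\eps+\ln(1/\eta)$. If $4n\eps_0^2\Lambda\le\eps^2$, then
\[p\le e^\eps q+\eta+2n\delta_0\qquad\text{and}\qquad q\le e^\eps p+\eta+2e^\eps n\delta_0.\]
\end{enumerate}
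\end{corollary}

\begin{proof}
For the first part take $s=\eps_0\sqrt n$; the claim is trivial unless $s<1$. Then $K^n=e^s$, and $q^{1-s}\le q+s$ by the weighted AM--GM inequality. Theorem~\ref{thm:hybrid} gives $q+s\ge e^{-s}(p-2n\delta_0)\ge p-s-2n\delta_0$.

For the second part take $s=\eps/(2\Lambda)<1$, so that $K^n\le e^{\eps/2}$. If $q\ge e^{-\Lambda}$, then $q^{-s}\le e^{\eps/2}$, and the theorem gives $e^{-\eps}q-2n\delta_0\le p\le e^\eps q+2n\delta_0$. If $q<e^{-\Lambda}$, then $q\le\eta$ and $p\le e^{\eps/2}e^{-(1-s)\Lambda}+2n\delta_0=\eta+2n\delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 2]
Let $\eta=\delta/2$, $\Lambda=\eps+\ln(2/\delta)$, and $k=\lceil16n\eps_0^2\Lambda/\eps^2\rceil$. By Lemma~\ref{lem:sub}, $A_k$ is a $(2\eps_0/k,\delta_0/k)$-DP algorithm on $nk$ records. Since $4nk(2\eps_0/k)^2\Lambda\le\eps^2$, Corollary~\ref{cor:joint}(2) applies to $A_k$. It gives $p\le e^\eps q+\delta/2+2n\delta_0\le e^\eps q+\delta$.
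\end{proof}

\subsubsection{From Bounded Max-Information to Perfect Generalization}

Let $\Sim_D$ be the law of $A(S')$, over both the sample and the coins. The next lemma contains Part 3 of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:markov}
Let $\eps\ge0$ and $\delta>0$, and suppose that $p\le e^\eps q+\delta$ for all $D$ and $O$. Then
\[\Delta(S):=\sup_{U\subseteq\Y}\Bigl(\Pr_A[A(S)\in U]-e^\eps\,\Sim_D(U)\Bigr)\]
has expectation at most $\delta$, and $A$ is $(\sqrt\delta,\eps,\sqrt\delta)$-one-way perfectly generalizing. If also $q\le e^\eps p+\delta$ for all $D$ and $O$, then $A$ is $(2\sqrt\delta,\eps,\sqrt\delta)$-perfectly generalizing.
\end{lemma}

\begin{proof}
Let $U_S$ attain the supremum, and let $O=\{(y,S):y\in U_S\}$.\footnote{Take $U_S$ to be the set where the density of $A(S)$ exceeds $e^\eps$ times that of $\Sim_D$, both with respect to the sum of the two laws. On standard Borel spaces these densities can be chosen jointly measurable in $(y,S)$.} The pair $(A(S),S')$ has law $\Sim_D\times D^n$, so $\E[\Delta(S)]=p-e^\eps q\le\delta$. Since $\Delta\ge0$, Markov's inequality gives $\Pr[\Delta(S)>\sqrt\delta]\le\sqrt\delta$. For the last claim, repeat the argument with the roles of $A(S)$ and $\Sim_D$ exchanged, and take a union bound.
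\end{proof}

\subsection{Perfect Generalization Implies Replicability}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 4, and of Corollary~\ref{cor:dp-rep}]
Let $P_S$ be the law of $A(S)$ for fixed $S$, and define $A'(S;r)=\CS(P_S;r)$. By Lemma~\ref{lem:cs}, $A'$ has the same output distribution as $A$ on every input. If two runs of $A'$ disagree, then one of them disagrees with $\CS(\Sim_D;r)$. Hence
\[\Pr[A'(S;r)\ne A'(S';r)]\le4\,\E[\dtv(P_S,\Sim_D)].\]
If $A$ is $(\gamma,\eps,\delta)$-one-way perfectly generalizing with simulator $\Sim_D$, the expectation is at most $\gamma+\eps+\delta$ by Lemma~\ref{lem:close}(1). If $A$ is $(\eps,\delta)$-DP, it is at most $2\eps\sqrt n+2n\delta$, by Corollary~\ref{cor:joint}(1) and the case $\eps=0$ of Lemma~\ref{lem:markov}.
\end{proof}

\subsection{Replicability Implies Perfect Generalization}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 5]
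Suppose first that $\eps\ge\delta$. Let $L=\ln(1/\delta)$ and let $C$ be a large absolute constant. The implied constants below do not depend on $C$. Run Algorithm 1 with $\gamma=\delta$ and with privacy parameters
\[\eps_0=\frac{\eps^2}{C^2L^3},\qquad\delta_0=\delta^C.\]
It uses $N=kT=O(C^3L^5/\eps^2)$ blocks. By Proposition~\ref{prop:rep-dp}, it has failure probability $6\beta+\delta$, and it is an $(\eps_0,\delta_0)$-DP algorithm on $N$ records, each an independent draw from $D^n$.

Put $\eta=\delta^2/8$, so that $\Lambda=\eps+\ln(1/\eta)=O(L)$. Since $L\le1/\delta$ and $\delta\le\min\{\eps,1/2\}$, for large enough $C$ we have
\[4N\eps_0^2\Lambda=O(\eps^2/C)\le\eps^2\qquad\text{and}\qquad2e^\eps N\delta_0=O(C^3\delta^{C-7})\le\delta^2/8.\]
Corollary~\ref{cor:joint}(2) now gives $p\le e^\eps q+\delta^2/4$ and $q\le e^\eps p+\delta^2/4$ for Algorithm 1. By Lemma~\ref{lem:markov}, it is $(\delta,\eps,\delta)$-perfectly generalizing.

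If $\eps<\delta$, apply the first case with both parameters equal to $\delta/2$. This takes $O(nL^5/\delta^2)\le O(nL^5/\eps^2)$ samples. By Lemma~\ref{lem:close}(1), the resulting algorithm is even $(\delta,0,\delta)$-perfectly generalizing.
\end{proof}

Theorem 3.19 of~\cite{BGH23} is phrased slightly differently, and follows at once. It assumes that, for $99\%$ of the coins, a single output appears with probability at least $0.99$. Such an algorithm is $0.03$-replicable, so Part 5 applies. It concludes that the new algorithm $A'$ satisfies $A'(S)\approx_{\eps,2\delta}A'(S')$ with probability at least $1-2\delta$. To obtain this, use Part 5 with parameters $\eps/2$ and $\delta/2$, and compare both runs with $\Sim_D$.

\end{document}
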